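\documentclass[pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\Pw}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Maximal entropy of linear stochastic systems with prescribed reactivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable linear Langevin systems of $n$ variables, driven by independent white noises of equal strength, are considered. We ask how large their stationary entropy can be when the reactivity $w$ (the numerical abscissa) is prescribed. At fixed eigenvalues, one feedforward cascade is shown to maximize at once the entropy, the entropy production rate, the variance and the total power at every frequency. Its entropy is given by the partition function of the six-vertex model with domain wall boundaries. When only the damping $\alpha<0$ (the spectral abscissa) and $w>\alpha$ are fixed, the exact maximum reduces to a weighted count of alternating sign matrices. The largest gain over the best normal system grows linearly in $n$ for $w<0$, equals $\frac12\ln n!$ at $w=0$, and is asymptotic to $\frac12n^2\ln(1+w/|\alpha|)$ for $w>0$. The onset of reactivity is therefore the point where the attainable entropy ceases to be extensive.
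\end{abstract}

\maketitle

\section{Introduction}

Populations of finite size fluctuate, even when their mean field equations predict a stable equilibrium. Demographic noise keeps exciting the damped modes and can sustain nearly regular oscillations, known as quasi-cycles \cite{mckane}. The size of the fluctuations is not determined by the eigenvalues of the Jacobian matrix. A non normal Jacobian maintains more variance than a normal one with the same spectrum \cite{ioannou}, an effect which has been invoked in pattern formation \cite{biancalani} and in neuroscience \cite{hennequin}. A common measure of non normality is the reactivity $w$, the largest instantaneous growth rate of a perturbation \cite{neubert}. It is to be contrasted with the damping $\alpha$, the largest real part of an eigenvalue.

Nicoletti, Zagli, Fanelli, Livi, Carletti and Innocenti \cite{nicoletti} gave reactivity a thermodynamic reading. They examined a triangular loop of excitatory and inhibitory populations, moved its parameters along lines of constant $\alpha$, and observed that both the variance and the stationary entropy increase with $w$. Their curves refer to one architecture, and invite a comparison with all the others. \emph{How much entropy can a network hold at given damping and reactivity, and which network holds the most?} This is the question answered here, for linear dynamics with isotropic noise.

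The entropy is set by the determinant of the solution of a Lyapunov equation. The classical upper bounds on this determinant \cite{komaroff,kwon} assume $w<0$ and diverge at the onset of reactivity. For reactive matrices, Baker, Embree and Sabino \cite{baker} bounded the ratios between eigenvalues of the solution. Fyodorov \emph{et al.} \cite{fyodorov} expressed the entropy production through eigenvector overlaps. The closest extremal results concern operator norms. Among contractions with given eigenvalues, the norm of a function of the matrix is largest for the so called model operator \cite{ptak}, a principle which yields optimal bounds on the resolvent \cite{szehr}. Recently, Wiersig \cite{wiersig} proved that loss through a single channel maximizes the leading pole of the resolvent of a passive system whose eigenvalues all coalesce. Our optimal network is this same classical object. Its optimality for the entropy does not follow from a comparison of norms: as we shall see, its covariance can exceed that of an isospectral competitor in some directions only by falling below it in others. To our knowledge, the maximal entropy has not been determined before.

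We prove two statements. At fixed eigenvalues and reactivity, a feedforward cascade maximizes the total power spectrum, the variance, the entropy production and the entropy, and it is the only matrix to do so, up to a unitary change of basis. At fixed $\alpha$ and $w>\alpha$, entropy and variance are largest for the cascade whose eigenvalues all equal $\alpha$. The determinant of the optimal covariance turns out to be the Izergin--Korepin partition function \cite{korepin,izergin}, and the second statement rests on a H\"older inequality for this function, which we also prove. Apart from textbook material, two results are taken from the literature: Izergin's formula, and its asymptotic evaluation by Bleher and Liechty \cite{bleher}.

The plan is the following. Section II defines the model and the observables. In Section III the deterministic dynamics is brought to triangular form and the cascade is introduced. Section IV bounds the power spectrum and the variance. Section V deals with entropy production and entropy at fixed eigenvalues. In Section VI the eigenvalues are left free, large systems are examined, and the loop of \cite{nicoletti} is compared with the optimum.

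\section{Stochastic model}

Consider $n\geq2$ variables which obey the linear Langevin equations
\begin{equation}\label{langevin}
\frac{d}{d\tau}\boldsymbol{\xi}=\J\boldsymbol{\xi}+\boldsymbol{\lambda},
\end{equation}
where the $\lambda_k$ are independent Gaussian white noises of unit strength. Any nonsingular diffusion matrix $\mathcal B$ is reduced to this case by a change of variables, and the reactivity must then be computed from $\mathcal B^{-1/2}\J\mathcal B^{1/2}$. The loop of \cite{nicoletti}, with equal volumes and under the linear noise approximation, corresponds to $n=6$ and
\begin{equation}\label{loop}
\J=I_3\otimes\begin{pmatrix}-1&-\omega_0\\ \omega_0&-1\end{pmatrix}
+\frac D4\,\Gamma\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\end{equation}
Here $\omega_0>0$ is the local frequency, $D$ is the coupling, and $\Gamma$ is the circulant Laplacian with first row $(-1,\epsilon,1-\epsilon)$.

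In general, we write the eigenvalues of $\J$ as $-a_1,\dots,-a_n$ and assume stability, $\re a_k>0$. The damping is $\alpha(\J)=-\min_k\re a_k$. The reactivity $w(\J)$ is the largest eigenvalue of $(\J+\J^\dagger)/2$, and $w(\J)\geq\alpha(\J)$. The stationary covariance reads
\begin{equation}\label{lyap}
\C=\int_0^\infty e^{\tau\J}e^{\tau\J^\dagger}d\tau,\qquad \J\C+\C\J^\dagger=-I .
\end{equation}
With $R=(i\omega-\J)^{-1}$, the total power spectrum and the variance are
\begin{equation}
\Pw(\omega)=\Tr R^\dagger R,\qquad \Tr\C=\int_{-\infty}^{\infty}\Pw(\omega)\frac{d\omega}{2\pi}.
\end{equation}
The stationary entropy and entropy production rate are \cite{nicoletti}
\begin{equation}\label{defS}
\Sn=\frac12\ln\big[(2\pi e)^n\det\C\big],\qquad
\varPi=2\Tr(\J\C\J^\dagger)+\re\Tr\J .
\end{equation}
It is convenient to allow for complex $\J$, in which case these formulae are taken as definitions. All four quantities are invariant under unitary changes of basis.

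From now on $w$ is a real number, and $\J$ is any stable matrix with $w(\J)\leq w$. We set
\begin{equation}
p_k=a_k+w,\qquad s_{kl}=a_k+\bar a_l,
\end{equation}
so that $\re p_k\geq0$.

\section{Deterministic limit}

We first put the noiseless dynamics in a convenient form. The material of this section is the finite dimensional case of the triangular model of Liv\v{s}ic and of the factorization of Potapov \cite{brodskii,potapov}. We derive the few formulae that are needed.

Let $A=\J-wI$. The condition $w(\J)\leq w$ states that the loss matrix $Q=-(A+A^\dagger)$ is positive semidefinite. Choose a Schur basis in which $A$ is lower triangular, with $A_{kk}=-p_k$. Write $Q=BB^\dagger$ and denote by $b_k$ the rows of $B$. Then
\begin{equation}\label{schur}
|b_k|^2=2\re p_k,\qquad A_{kl}=-b_kb_l^\dagger\quad(k>l).
\end{equation}
The eigenvalues fix the lengths of the vectors $b_k$, and only their directions are free. If $\rank Q\leq1$ the $b_k$ can be taken to be scalars, and their phases can be absorbed in the basis. One is left with the matrix
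\begin{equation}\label{cascade}
(\J_*)_{kl}=
\begin{cases}
-2\sqrt{\re p_k\,\re p_l}&k>l,\\
-a_k&k=l,\\
0&k<l,
\end{cases}
\end{equation}
which we call the \emph{cascade}: each mode inhibits all those that follow it. Thus $\J$ is unitarily equivalent to $\J_*$ if and only if $\rank Q\leq1$. Since $n\geq2$, the loss matrix of the cascade is singular and $w(\J_*)=w$. Quantities which refer to the cascade will carry a star.

When the spectrum is closed under conjugation, the cascade has a real form. To each real $p_k$ assign the block $-p_k$ and the number $\sqrt{2p_k}$. To each conjugate pair assign the block and the column
\[
\begin{pmatrix}-2\re p_k&-|p_k|\\ |p_k|&0\end{pmatrix},\qquad
\begin{pmatrix}2\sqrt{\re p_k}\\0\end{pmatrix}.
\]
Stack these numbers and columns into a vector $b$. Put the blocks on the diagonal of $A$, the entries of $-bb^T$ below them, and zeros above. This real matrix has the required eigenvalues and $Q=bb^T$. The bounds to be derived are therefore attained among real matrices too.

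A mode with $\re p_k=0$ has $b_k=0$ and is decoupled from all the others, both in $\J$ and in $\J_*$. For the rest of this section we assume $\re p_k>0$ for all $k$. Let $f_k(t)$ be the $k$-th row of $e^{tA}B$, and write $\langle u,v\rangle=\int_0^\infty u(t)v(t)^\dagger dt$. Integrating a total derivative gives
\begin{equation}\label{tail}
\int_\tau^\infty e^{tA}Qe^{tA^\dagger}dt=e^{\tau A}e^{\tau A^\dagger}.
\end{equation}
For $\tau=0$ this says that the $f_k$ are orthonormal. Their Laplace transforms satisfy $(z+p_k)\hat f_k=b_k\Theta_{k-1}$, where $\Theta_k=I-\sum_{l\leq k}b_l^\dagger\hat f_l$. Hence
\begin{equation}\label{fk}
\hat f_k(z)=\frac{b_k\Theta_{k-1}(z)}{z+p_k},\qquad
\Theta_k=(I-E_k+\beta_kE_k)\,\Theta_{k-1},\qquad
\beta_k(z)=\frac{z-\bar p_k}{z+p_k},
\end{equation}
where $\Theta_0=I$ and $E_k=b_k^\dagger b_k/|b_k|^2$ is an orthogonal projector. For the cascade, $b_k$ is replaced by $|b_k|$ and $\Theta_k$ by the scalar $\theta_k=\beta_1\cdots\beta_k$. In that case the $\hat f_k$ span all the functions of the form (polynomial of degree less than $n$)$/\prod_k(z+p_k)$.

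Two properties of $\Theta_k$ are checked factor by factor:
\begin{equation}\label{theta}
\Theta_k(-\bar z)^\dagger=\Theta_k(z)^{-1},\qquad
|h\,\Theta_k(z)|\geq|\theta_k(z)|\,|h| .
\end{equation}
The inequality holds for every row vector $h$ and for $\re z\geq0$, where $|\beta_l(z)|\leq1$.

\section{Amplitude of the fluctuations}

We now show that \emph{among all stable matrices with given eigenvalues and $w(\J)\leq w$, the cascade has the largest total power at every frequency.} Set $\chi_k=1/(i\omega+a_k)$ and observe that
\begin{equation}\label{RR}
R+R^\dagger=R^\dagger(-\J-\J^\dagger)R=R^\dagger QR-2wR^\dagger R .
\end{equation}
Suppose first $w\neq0$, and let $T=I+2wR$. By (\ref{RR}), $T^\dagger T=I+2wR^\dagger QR$. The eigenvalues of this matrix are $1+x_k\geq0$, where the nonzero $x_k$ have the sign of $w$ and are $\rank Q$ in number. For such numbers, induction on $(1+x)(1+y)=1+x+y+xy$ gives
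\[
1+\sum_kx_k\leq\prod_k(1+x_k),
\]
with equality only if at most one $x_k$ is nonzero. The right hand side is $|\det T|^2$, which depends on the eigenvalues alone. The left hand side is $1+4w\re\Tr R+4w^2\Pw$. Therefore
\begin{equation}\label{power}
\Pw(\omega)\leq\Pw_*(\omega)=\frac1{4w^2}\Big[\prod_k|1+2w\chi_k|^2-1-4w\sum_k\re\chi_k\Big].
\end{equation}
For $w=0$, the matrix $R+R^\dagger$ is positive semidefinite and has the rank of $Q$. The inequality $\Tr(R+R^\dagger)^2\leq[\Tr(R+R^\dagger)]^2$ becomes
\begin{equation}\label{power0}
\Pw(\omega)\leq\Pw_*(\omega)=2\Big(\sum_k\re\chi_k\Big)^2-\sum_k\re(\chi_k^2).
\end{equation}
In both cases equality holds if $\rank Q\leq1$, and the inequality is strict at all frequencies otherwise. Integration over $\omega$ yields
\begin{equation}\label{variance}
\Tr\C\leq\Tr\C_*,
\end{equation}
with the same condition for equality.

Cascades with different spectra can be compared as well. Denote by $\C_*[a]$ the covariance of the cascade with reactivity $w$ whose $n$ eigenvalues all equal $-a$. In (\ref{power}) use $\prod_ky_k\leq\frac1n\sum_ky_k^n$, valid for $y_k\geq0$. In (\ref{power0}) use $(\sum_ky_k)^2\leq n\sum_ky_k^2$. After integration one gets
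\begin{equation}\label{amgm}
\Tr\C_*\leq\frac1n\sum_k\Tr\C_*[a_k].
\end{equation}

\section{Thermodynamics of a reactive cascade}

The entropy production is settled by the preceding section. Indeed $\J R=i\omega R-I$, so that
\[
\Tr(\J\C\J^\dagger)=\int_{-\infty}^\infty\Big[\omega^2\Pw(\omega)+n-2\sum_k\re(i\omega\chi_k)\Big]\frac{d\omega}{2\pi}.
\]
Only the first term in the bracket distinguishes between isospectral matrices. Consequently
\begin{equation}\label{epr}
\varPi_*-\varPi=\frac1\pi\int_{-\infty}^\infty\omega^2\big[\Pw_*(\omega)-\Pw(\omega)\big]d\omega\geq0,
\end{equation}
with equality if and only if $\rank Q\leq1$.

The entropy needs a different argument. Multiplying the Lyapunov equation by $\C^{-1}$ and taking the trace gives
\begin{equation}\label{trinv}
\Tr\C^{-1}=2\sum_k\re a_k .
\end{equation}
At fixed spectrum, then, some eigenvalues of $\C$ must decrease when others increase. We shall nevertheless prove that \emph{among all stable matrices with given eigenvalues and $w(\J)\leq w$,}
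\begin{equation}\label{main}
\Sn\leq\Sn_*,
\end{equation}
\emph{with equality if and only if $\J$ is unitarily equivalent to the cascade.} The idea is to factor $\det\C$ into conditional variances, and to read each of them as the inverse of a minimal control cost. Every control for $\J$ is then converted into a control for the cascade which costs no more.

Decoupled modes contribute equally to both sides of (\ref{main}) and do not affect $\rank Q$. We may thus assume $\re p_k>0$ for all $k$. Insert $e^{\tau\J}=e^{w\tau}e^{\tau A}$ and (\ref{tail}) into (\ref{lyap}), and exchange the integrals. This gives
\begin{equation}\label{gram}
\C_{kl}=\langle\phi f_k,f_l\rangle,\qquad
\phi(t)=\int_0^te^{2w\tau}d\tau=\frac{e^{2wt}-1}{2w},
\end{equation}
with $\phi(t)=t$ when $w=0$. So $\C$ is a Gram matrix in $L^2(\phi\,dt)$, and $\det\C=v_1\cdots v_n$, where $v_k$ is the squared distance of $f_k$ from the span of $f_1,\dots,f_{k-1}$. We will show that $v_k\leq v_{k*}$ for each $k$.

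Fix $k$, and let $g=f_k-\sum_{l<k}c_lf_l$ be the vector which realizes this distance. Consider the functions $u(t)$ which satisfy
\begin{equation}\label{constraint}
\langle u,f_l\rangle=0\quad(l<k),\qquad\langle u,f_k\rangle=1 .
\end{equation}
They have $\langle u,g\rangle=1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cost}
\frac1{v_k}\leq\int_0^\infty\frac{|u(t)|^2}{\phi(t)}dt .
\end{equation}
The function $u=\phi g/v_k$ satisfies (\ref{constraint}) and attains equality.

The cost in (\ref{cost}) is a positive average of $|\hat u|^2$. In fact $1/\phi(t)=\int e^{-2xt}d\mu(x)$, with
\begin{equation}\label{mu}
\mu=2w\sum_{j\geq1}\delta_{jw}\quad(w>0),\qquad
d\mu=2\,dx\ \text{ on }(0,\infty)\quad(w=0),\qquad
\mu=2|w|\sum_{j\geq0}\delta_{j|w|}\quad(w<0).
\end{equation}
In each case $\mu$ is a positive measure supported on $x\geq w_+=\max(w,0)$. Call a scalar or vector rational function \emph{admissible} if it vanishes at infinity and has no poles in $\re z\geq w_+$. For admissible $\hat u$, the Plancherel theorem yields
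\begin{equation}\label{planch}
\int_0^\infty\frac{|u(t)|^2}{\phi(t)}dt=\int d\mu(x)\int_{-\infty}^\infty|\hat u(x+i\omega)|^2\frac{d\omega}{2\pi}.
\end{equation}
The optimal $u=\phi g/v_k$ has an admissible transform, because its poles are among the points $-p_l$ and $w-a_l$.

Next we express the constraints through $\hat u$. Set $h_l=\hat u\,\Theta_{l-1}^{-1}$. Apply the Plancherel theorem to $e^{-w_+t}u$ and $e^{w_+t}f_l$, which is legitimate since $\re p_j>w_+$ for all $j$. By (\ref{fk}) and (\ref{theta}),
\begin{equation}\label{residue}
\langle u,f_l\rangle=\frac1{2\pi i}\int_{w_+-i\infty}^{w_++i\infty}\frac{h_l(z)\,b_l^\dagger}{\bar p_l-z}\,dz=h_l(\bar p_l)\,b_l^\dagger .
\end{equation}
The last step closes the contour to the right, and holds whenever $h_l$ is admissible.

Take now the optimal $u$, so that $h_1=\hat u$ is admissible. Suppose that $h_l$ is admissible for some $l<k$. Then (\ref{constraint}) and (\ref{residue}) give $h_l(\bar p_l)E_l=0$. This cancels the only possible new pole of
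\[
h_{l+1}=h_l\,(I-E_l+\beta_l^{-1}E_l),
\]
which is therefore admissible too. By induction $h_k$ is admissible, and $h_k(\bar p_k)b_k^\dagger=1$.

We can now build a control for the cascade. Define the scalar function $u_*$ by
\begin{equation}\label{trial}
\hat u_*(z)=\theta_{k-1}(z)\,\frac{h_k(z)\,b_k^\dagger}{|b_k|}.
\end{equation}
The functions $\hat u_*/\theta_{l-1}$, $l\leq k$, are admissible. They vanish at $\bar p_l$ for $l<k$, and the last one equals $1/|b_k|$ at $\bar p_k$. By (\ref{residue}), written for the cascade, $u_*$ satisfies the constraints (\ref{constraint}) of the cascade. Moreover, the inequality in (\ref{theta}) gives
\begin{equation}\label{pointwise}
|\hat u_*|\leq|\theta_{k-1}|\,|h_k|\leq|h_k\Theta_{k-1}|=|\hat u|\qquad(\re z\geq w_+).
\end{equation}
Combining (\ref{cost}), (\ref{planch}) and (\ref{pointwise}), we obtain
\[
\frac1{v_{k*}}\leq\int_0^\infty\frac{|u_*|^2}{\phi}dt\leq\int_0^\infty\frac{|u|^2}{\phi}dt=\frac1{v_k}.
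\]
This proves (\ref{main}).

To settle the case of equality, suppose $\rank Q\geq2$ and let $k$ be the first index such that $b_k$ is not parallel to $b_1$. Then $\Theta_{k-1}=I-E_1+\theta_{k-1}E_1$, and
\[
|\hat u|^2-|\hat u_*|^2=(1-|\theta_{k-1}|^2)\,|h_k(I-E_1)|^2+|\theta_{k-1}|^2\,|h_k(I-E_k)|^2 .
\]
A nonzero vector cannot be parallel to both $b_1$ and $b_k$. For $\re z>0$ the right hand side is thus positive, except at the finitely many zeros of $\theta_{k-1}h_k$. Since $\mu$ gives positive mass to $x>0$, we get $v_k<v_{k*}$ and hence $\Sn<\Sn_*$.

It remains to compute $\Sn_*$. When the $a_k$ are distinct, the functions $f_k$ of the cascade are an orthonormal basis of the span of the exponentials $e^{-p_kt}$. Passing to the exponentials in (\ref{gram}), one finds
\begin{equation}\label{ratio}
\det\C_*=\det\Big[\frac1{s_{kl}(s_{kl}+2w)}\Big]\Big/\det\Big[\frac1{s_{kl}+2w}\Big].
\end{equation}
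The numerator is Izergin's determinant for the six-vertex model on an $n\times n$ lattice with domain wall boundaries and vertex weights $s_{kl}+2w$, $s_{kl}$ and $2w$ \cite{korepin,izergin}. The denominator is a Cauchy determinant.

The configurations of that model are in bijection with the alternating sign matrices $M$ of order $n$. These have entries $0,\pm1$, and the nonzero entries of each row and column alternate in sign and sum to one. Let $m(M)$ be the number of entries equal to $-1$. Let $\mathcal A(M)$ be the set of positions $(k,l)$ with $M_{kl}=0$ and $\sum_{j<k}M_{jl}=\sum_{j<l}M_{kj}$. The rational case of Izergin's formula \cite{izergin,bressoud} states that, whenever $s_{kl}$ has the form $x_k+y_l$, the ratio in (\ref{ratio}) equals the following sum over all such matrices:
\begin{equation}\label{asm}
\det\C_*=\sum_M(2w)^{2m(M)}\prod_{M_{kl}\neq0}\frac1{s_{kl}}\prod_{(k,l)\in\mathcal A(M)}\Big(1+\frac{2w}{s_{kl}}\Big).
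\end{equation}
By continuity, (\ref{asm}) also holds for repeated eigenvalues and when some $\re p_k$ vanish. Together with (\ref{defS}), it gives the maximal entropy for every stable spectrum and every compatible reactivity.

At $w=0$ only permutation matrices contribute, which is Borchardt's identity \cite{bressoud}. Every stable non reactive system thus obeys the sharp bound by a permanent
\begin{equation}\label{per}
\det\C\leq\operatorname{per}\Big[\frac1{a_k+\bar a_l}\Big].
\end{equation}
A normal matrix realizes only the diagonal term, $\prod_k1/s_{kk}$.

For $w>0$ there is also a simple estimate. Since $1+2w\phi=e^{2wt}$, the computation leading to (\ref{ratio}) gives $\det(I+2w\C_*)$ as a ratio of two Cauchy determinants, equal to $\prod_{k,l}(1+2w/s_{kl})$. Factor out $\det(2w\C_*)$ and bound $\ln\det(I+\C_*^{-1}/2w)$ by means of (\ref{trinv}). The result is
\begin{equation}\label{estimate}
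0\leq\sum_{k,l}\ln\Big|1+\frac{2w}{s_{kl}}\Big|-\ln\det(2w\C_*)\leq\frac1w\sum_k\re a_k .
\end{equation}
In a reactive cascade, therefore, every \emph{pair} of modes adds a positive term to the entropy. At fixed $w>0$, the entropy $\Sn_*$ is of order $n^2$ whenever the $a_k$ stay in a compact subset of the open right half plane.

\section{Maximal entropy at constant damping}

We now fix only the damping and the reactivity, as is done in \cite{nicoletti}, and optimize over the eigenvalues. The tool is a multiplicative counterpart of (\ref{amgm}): \emph{if $\re a_k>0$ and $\re p_k>0$ for all $k$, then}
\begin{equation}\label{holder}
\det\C_*\leq\prod_{k=1}^n\big(\det\C_*[a_k]\big)^{1/n}.
\end{equation}
To prove it, we write $\det\C_*$ as a limit of averages of products of $n$ positive factors, one for each eigenvalue, in the manner of Heine's formula for orthogonal polynomials. In this section all the $f_k$ refer to cascades, and $\theta=\theta_n$.

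Fix $0<\varepsilon<1$ and regularize $1/\phi$ as
\[
W(t)=\varepsilon+\frac1{\phi(t+\varepsilon)}=\int e^{-2xt}d\mu_\varepsilon(x),\qquad
\mu_\varepsilon=\varepsilon\delta_0+e^{-2x\varepsilon}\mu .
\]
Let $c>0$ be the mass of $\mu_\varepsilon$ at the origin, so that $c\leq W(t)\leq W(0)<\infty$. With $z=x+i\omega$ and $d\sigma(z)=d\mu_\varepsilon(x)\,d\omega/2\pi$, one has $\langle Wu,v\rangle=\int\hat u\,\overline{\hat v}\,d\sigma$.

Introduce $\beta_0(z)=(z-1)/(z+1)$ and the Laguerre functions $\ell_j$, defined by $\hat\ell_j=\sqrt2\,\beta_0^{j-1}/(z+1)$. They form an orthonormal basis of $L^2(0,\infty)$. By the Andr\'eief identity,
\begin{equation}\label{andreief}
\Delta_N(\theta)\equiv\det\Big[\int|\theta|^2\,\hat\ell_i\,\overline{\hat\ell_j}\,d\sigma\Big]_{i,j=1}^N
=\frac1{N!}\int\big|\det[\hat\ell_i(z_j)]\big|^2\prod_{j=1}^N|\theta(z_j)|^2\,d\sigma(z_j).
\end{equation}
Since $\theta=\beta_1\cdots\beta_n$, the H\"older inequality gives
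\begin{equation}\label{holderN}
\Delta_N(\theta)\leq\prod_{k=1}^n\Delta_N(\beta_k^n)^{1/n}.
\end{equation}
We claim that
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac{\Delta_N(\theta)}{\Delta_N(1)}=c^n\det\big[\langle W^{-1}f_k,f_l\rangle\big]_{k,l=1}^n .
\end{equation}

Let $G_N$ be the space of functions whose transform is a polynomial of degree less than $n+N$, divided by $(z+1)^N\prod_k(z+p_k)$. Let $W_N$ be the compression to $G_N$ of multiplication by $W$. Apply (\ref{fk}) with $N$ additional modes having $p=1$, placed either last or first. This provides two orthonormal bases of $G_N$, with transforms
\[
\{\hat f_k\}_{k\leq n}\cup\{\theta\hat\ell_j\}_{j\leq N}
\qquad\text{and}\qquad
\{\hat\ell_j\}_{j\leq N}\cup\{\beta_0^N\hat f_k\}_{k\leq n}.
\]
Call $f_k^N$ the function with transform $\beta_0^N\hat f_k$. Jacobi's identity for complementary minors, used in each basis, reads
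\begin{equation}\label{jacobi}
\frac{\Delta_N(\theta)}{\det W_N}=\det\big[\langle W_N^{-1}f_k,f_l\rangle\big],\qquad
\frac{\Delta_N(1)}{\det W_N}=\det\big[\langle W_N^{-1}f_k^N,f_l^N\rangle\big].
\end{equation}
For $f$ in the span of the $f_k$ one has
\[
\langle W_N^{-1}f,f\rangle=\max_{u\in G_N}\big[2\re\langle f,u\rangle-\langle Wu,u\rangle\big].
\]
The spaces $G_N$ increase and their union is dense, so this quantity tends to $\langle W^{-1}f,f\rangle$. By polarization, the first determinant in (\ref{jacobi}) tends to $\det[\langle W^{-1}f_k,f_l\rangle]$. As for the second, $|\beta_0|<1$ in the open right half plane, and dominated convergence gives
\[
\|(W-c)f_k^N\|^2\leq W(0)\,\langle(W-c)f_k^N,f_k^N\rangle
=W(0)\int_{\re z>0}|\beta_0|^{2N}|\hat f_k|^2d\sigma\longrightarrow0 .
\]
Because $\|W_N^{-1}\|\leq1/c$, it follows that $W_N^{-1}f_k^N-f_k^N/c$ tends to zero in norm. The second determinant thus tends to $c^{-n}$, and (\ref{limit}) is established.

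The limit (\ref{limit}) applies equally to each $\beta_k^n$, with the same constant $c$. Divide (\ref{holderN}) by $\Delta_N(1)$, let $N\to\infty$ and cancel $c^n$. One obtains (\ref{holder}) with $1/W$ in place of $\phi$ in (\ref{gram}). Finally let $\varepsilon\to0$. Then $1/W(t)\to\phi(t)$, and $1/W(t)\leq\phi(t+1)$, which is integrable against $|f_kf_l|$ since $\re p_j>w_+$ for all $j$. Dominated convergence completes the proof of (\ref{holder}).

Only degenerate spectra are left to compare. An imaginary part of $a$ adds an imaginary multiple of the identity to $\J_*$, and does not change $\C_*[a]$. For real $a$ and $p=a+w>0$, Eq.~(\ref{fk}) gives $f_{k+1}(t)=\sqrt{2p}\,e^{-pt}L_k(2pt)$, where $L_k$ is the Laguerre polynomial. Hence
\begin{equation}\label{laguerre}
\C_*[a]=\Big[\int_0^\infty\phi\Big(\frac x{2p}\Big)L_k(x)L_l(x)\,e^{-x}dx\Big]_{k,l=0}^{n-1}.
\end{equation}
As $\phi$ is increasing, this matrix decreases with $a$ in the sense of quadratic forms. So do its trace and its determinant.

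Collecting (\ref{main}), (\ref{holder}), (\ref{laguerre}) and (\ref{asm}), we reach the answer to our question. \emph{Let $\alpha<0$, $w>\alpha$ and $\rho=w/|\alpha|$. Every $n\times n$ matrix with $\alpha(\J)\leq\alpha$ and $w(\J)\leq w$ satisfies}
\begin{equation}\label{final}
\Sn\leq\Sn_{\max}=\frac n2\ln\frac{\pi e}{|\alpha|}+\frac12\ln F_n(\rho),\qquad
F_n(\rho)=\sum_M\rho^{2m(M)}(1+\rho)^{|\mathcal A(M)|}.
\end{equation}
\emph{Equality is attained by the uniform cascade, the real lower triangular matrix with $\alpha$ on the diagonal and $-2(w-\alpha)$ everywhere below it.}

The first term in (\ref{final}) is the largest entropy of a normal system with damping $\alpha$. The second is the largest gain that non normality can provide. With $q=1+\rho$, the first two polynomials are
\[
F_2=1+q^2,\qquad F_3=1+2q^2+2q^4+q^6+\rho^2q^2 .
\]
By (\ref{variance}) and (\ref{amgm}), the uniform cascade also maximizes the variance in the same class. The maximum is the trace of (\ref{laguerre}) at $p=w-\alpha$. At $w=0$ it equals $n^2/(2|\alpha|)$, which is $n$ times the best normal value.

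For $w\geq0$ the real matrix of maximal entropy is unique, up to an orthonormal change of basis. Indeed $\re s_{kl}\geq2|\alpha|$, so each term of (\ref{asm}) is bounded in modulus by its value for the uniform cascade. If some $s_{kl}$ differs from $2|\alpha|$, the bound is strict for any permutation matrix with $M_{kl}=1$. Equality in (\ref{final}) thus forces all the eigenvalues to coincide and to have real part $\alpha$. For a real matrix they then equal $\alpha$, and the case of equality in (\ref{main}) applies.

We turn to large systems. For $q>1$ let
\[
H_n(q)=\det\Big[\int_0^\infty x^{k+l}\,(e^{-x}-e^{-qx})\,dx\Big]_{k,l=0}^{n-1}\Big/\prod_{k=0}^{n-1}(k!)^2 .
\]
Bleher and Liechty (Theorem 1.2 and Eq.~(1.38) of \cite{bleher}) proved that, at fixed $q$,
\begin{equation}\label{BL}
\ln H_n(q)=-\zeta(3/2)\sqrt{\frac n{\pi(q-1)}}+\frac14\ln n+O(1),
\end{equation}
where $\zeta$ is the Riemann function. For the uniform cascade with $w\neq0$, the weight in (\ref{laguerre}) is $(e^{-x/(1+\rho)}-e^{-x})/2w$, and $L_k$ has leading coefficient $\pm1/k!$. For $\rho<0$ this gives $F_n=|\rho|^{-n}H_n(1/(1+\rho))$. For $\rho>0$, rescaling $x$ by $1+\rho$ gives $F_n=\rho^{-n}(1+\rho)^{n^2}H_n(1+\rho)$. At $\rho=0$ the sum in (\ref{final}) counts permutations. Therefore, at fixed $\rho$,
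\begin{equation}\label{regimes}
\ln F_n(\rho)=
\begin{cases}
n\ln\dfrac1{|\rho|}-\zeta(3/2)\sqrt{\dfrac{(1+\rho)\,n}{\pi|\rho|}}+\dfrac14\ln n+O(1),&-1<\rho<0,\\[3mm]
\ln n!\,,&\rho=0,\\[2mm]
n^2\ln(1+\rho)-n\ln\rho-\zeta(3/2)\sqrt{\dfrac n{\pi\rho}}+\dfrac14\ln n+O(1),&\rho>0 .
\end{cases}
\end{equation}
The maximal entropy per variable stays bounded if and only if $w<0$.

We close by returning to the loop (\ref{loop}), in its stable region. The discrete Fourier transform splits $\J$ unitarily into three $2\times2$ blocks, one for each eigenvalue of $\Gamma$. The block of the zero eigenvalue is normal and has $\C=I/2$. The other two, associated with $\Lambda$ and $\bar\Lambda$, are complex conjugates of each other. As found in \cite{nicoletti}, they determine both $\alpha$ and $w$: the block of $\Lambda$ has eigenvalues $-1\pm\nu$, with
\[
\nu^2=-\omega_0^2-\frac{\omega_0D}2\Lambda,\qquad 1+w=\frac D4|\Lambda| .
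\]
Write $\nu=\kappa\pm i\omega_1$, where $\kappa=1+\alpha\in[0,1)$. The loss matrix of a $2\times2$ block, taken at the reactivity of that block, has rank at most one. Each block is hence a cascade, and (\ref{asm}) with $n=2$ gives
\begin{equation}\label{Sloop}
\Sn_{\rm loop}=3\ln(\pi e)-\ln(1-\kappa^2)+\ln\Big[1+\frac{(1+w)^2-\kappa^2}{1+\omega_1^2}\Big].
\end{equation}
Set $y=\omega_1^2$ and $y_0=\omega_0^2-\kappa^2>-1$. From $2\omega_0(1+w)=|\nu^2+\omega_0^2|$ one gets
\[
(1+w)^2-\kappa^2=\frac{(y-y_0)^2}{4\omega_0^2},\qquad\text{while}\qquad
\frac d{dy}\frac{(y-y_0)^2}{1+y}=\frac{(y-y_0)(2+y+y_0)}{(1+y)^2}.
\]
At constant $\alpha$, the derivatives of $w$ and of $\Sn_{\rm loop}$ with respect to $y$ thus both have the sign of $y-y_0$. The two quantities rise and fall together, which proves the trend reported in \cite{nicoletti}.

The loop is however far from optimal, because its three blocks do not communicate. Take the values $\omega_0=12.5$ and $\alpha=-0.4$ used in \cite{nicoletti}, and the symmetric coupling $\epsilon=1/2$. Then $\omega_1=0$, $w\simeq5.26$ and $\Sn_{\rm loop}\simeq10.6$. For six variables with the same damping and reactivity, (\ref{estimate}) places $\Sn_{\max}$ between $48.9$ and $49.2$.

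\section{Conclusions}

Reactivity is defined through the first instants of a deterministic transient, yet it sets an exact ceiling on the stationary state of a noisy linear system. For given eigenvalues, the ceiling is reached when all losses, measured from the level $w$, pass through a single channel. The resulting cascade is extremal for the total power spectrum, the variance, the entropy production and the entropy. If only the damping is prescribed, entropy and variance are further increased by making all modes resonate, and the maximal entropy is given by (\ref{final}). The threshold $w=0$ acquires in this way a thermodynamic meaning. Below it the attainable entropy is extensive. At it, non normality is worth exactly $\frac12\ln n!$. Above it, the attainable entropy grows with the number of pairs of modes.

These statements concern the linear equation (\ref{langevin}). In a population model they apply as long as the volume is large enough for the amplified fluctuations to remain small. We have also left the wiring unrestricted. How much of the optimum survives when the graph is prescribed, or when each unit must be purely excitatory or purely inhibitory, remains to be determined.

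\end{document}
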